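# A lower bound for the Boolean hidden shift problem that is nearly tight for every polynomial of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Boolean hidden shift problem, a function $f\colon\mathbb Z_2^n\to\mathbb Z_2$ is known, and $s$ must be recovered from queries to $f(x+s)$. Let $\Delta(f)$ be the least $t$ such that every vector in the span of the Fourier support of $f$ is a sum of at most $t$ elements of that support. Every bounded-error quantum algorithm needs at least $\Delta(f)/2$ queries. Our main result is that if $f$ has degree $d$ over $\mathbb Z_2$, then $2^{O(d^2)}(\Delta(f)+\log n)$ queries suffice, with no error. For each polynomial of bounded degree, this determines the query complexity up to a constant factor and an additive $O(\log n)$, using only the positions of its nonzero Fourier coefficients. We also show that for fixed $d\ge2$, the hardest polynomials of degree $d$ have query complexity $\Theta(n^{1-1/(d-1)})$.

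## 1 Introduction

Hidden shift problems are a standard setting in which to ask what the quantum Fourier transform can reveal about an oracle. Childs, Kothari, Ozols, and Roetteler [CKOR13] investigated how the difficulty of the following version depends on the function being shifted.

**Problem 1** ($\mathrm{BHSP}_f$). A non-constant function $f\colon\mathbb Z_2^n\to\mathbb Z_2$ is known in full. Given an oracle for $f_s(x):=f(x+s)$, output a string $s'$ with $f_{s'}=f_s$.

We write $Q(f)$ for the quantum query complexity of this problem with error at most $1/3$, and $Q_E(f)$ for its exact quantum query complexity. Computation between queries is free.

Bent functions need one query [Röt10], and delta functions need $\Theta(\sqrt{2^n})$. The second open question of [CKOR13] asks for natural classes between these extremes on which the query complexity can be characterized. Polynomials over $\mathbb Z_2$ are a natural candidate: the simplest bent functions have degree 2, and delta functions have degree $n$.

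Quadratic polynomials were studied by Rötteler [Röt09, Röt10]. For a fixed degree $d\ge3$, the known general bounds are far apart. Distinct shifts of $f$ disagree on at least a $2^{1-d}$ fraction of inputs. Hence the algorithm of Gavinsky, Roetteler, and Roland [GRR11] and the learning algorithms of [SG04, AS05, Kot14] give $O(n)$ queries, which is also achievable classically. The lower bounds of [SG04, CKOR13] give only a constant.

We close this gap, apart from an additive logarithm, with a parameter that plays a technical role in [CKOR13]. Quantum rejection sampling [ORR13] is obstructed by vanishing Fourier coefficients. The remedy in [CKOR13] is to pass to a *$t$-fold Fourier spectrum*, with $t\le n$ large enough that no zeroes remain. The least such $t$ is essentially the *Fourier diameter* $\Delta(f)$ of Definition 1. We prove the following.

- For every $f$, we have $Q(f)\ge\Delta(f)/2$ (Theorem 3). For some $f$, the bound $t\le n$ cannot be lowered by more than $\log_2 n$.
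- For every $f$ of degree at most $d$, we have $Q_E(f)\le2^{O(d^2)}(\Delta(f)+\log n)$ (Theorem 5). Thus for fixed $d$, both $Q(f)$ and $Q_E(f)$ are $\Theta(\Delta(f))$ whenever $\Delta(f)\ge\log n$.
- For fixed $d\ge2$, the maximum of $Q(f)$ over polynomials of degree at most $d$ is $\Theta(n^{1-1/(d-1)})$, and the same holds for $Q_E(f)$ and $\Delta(f)$ (Theorem 8). For cubics this is $\Theta(\sqrt n)$.

The lower bound adapts a standard dimension argument [FGGS99]. Bounds of this type are known to be attained when the oracle depends linearly on the secret [Zha15, CvDHS16]. A shifted function is not linear in $s$, and for delta functions the bound is exponentially weak. Even a cubic can have Fourier coefficients so small that Fourier sampling essentially never sees them. Our main task is to make use of such coefficients anyway.

The algorithm draws on three existing ideas. The first is Fourier sampling of derivatives, which Rötteler [Röt09] and Montanaro [Mon12] used to learn polynomials. The second is lowering the degree by restricting to cosets, which Tsang, Wong, Xie, and Zhang [TWXZ13] used to build parity decision trees. Zhang [Zha26] recently improved their bound by passing to a larger field and using a Schur complement vanishing argument. Our Lemma 10 is of the same kind, and we claim no priority for it. The third is interpolation on algebraic curves [CC88], including its use for packing many computations into one [CCXY18]. Work on parity decision trees bounds the codimension of the cosets. Here we must instead bound the number of queries needed to locate $s$ among them, and do so for many cosets at a constant cost per coset.

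Section 2 sets up notation. Section 3 gives the lower bound and examples. Section 4 presents the matching algorithm, Section 5 treats the hardest polynomials, and Section 6 lists open questions. The algebraic lemma behind the algorithm is proved in Appendix A.

## 2 Fourier analysis and derivatives

Let $G:=\mathbb Z_2^n$. We use the controlled phase oracle $|b,x\rangle\mapsto(-1)^{bf(x+s)}|b,x\rangle$. The Fourier coefficients and the Fourier support of $f$ are
$$\hat F(w):=\frac1{2^n}\sum_{x\in G}(-1)^{f(x)+w\cdot x},\qquad S:=\{w:\hat F(w)\ne0\}.$$
Let $W$ be the span of $S$, and let $U:=\{u:f_u=f\}$ be the space of *undetectable shifts*. Shifting by $u$ multiplies $\hat F(w)$ by $(-1)^{w\cdot u}$, so $U=W^\perp$. Problem 1 asks for $s$ modulo $U$ and has $|W|$ possible answers.

**Definition 1.** Let $B_t$ be the set of sums of at most $t$ elements of $S$, including the empty sum. The *Fourier diameter* of $f$ is $\Delta(f):=\min\{t:B_t=W\}$.

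The $t$-fold spectrum of [CKOR13] is supported on the sums of exactly $t$ elements of $S$. So if $U=\{0\}$ and $\hat F(0)\neq0$, then $\Delta(f)$ is the first $t$ at which that spectrum has no zeroes.

Degree always means degree over $\mathbb Z_2$, and the zero function has degree $-1$. For a function $g$ on a binary vector space $V$, put $D_ag(z):=g(z+a)+g(z)$. These operators commute, and each lowers the degree of a nonzero function.

**Fact.** If $\deg g\le j$, then $T(a_1,\dots,a_j):=D_{a_1}\cdots D_{a_j}g(z)$ is independent of $z$ and is a symmetric multilinear form. It is zero if and only if $\deg g\le j-1$.

Multilinearity follows from $D_{a+b}=D_a+D_b+D_aD_b$. The last claim holds because the values of $T$ on distinct basis vectors are the coefficients of the degree-$j$ monomials of $g$. We call $T$ the *$j$-form* of $g$. If $T$ vanishes on a subspace $K$, meaning on $K^j$, then $g$ has degree at most $j-1$ on every coset of $K$ in $V$.

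**Lemma 2** ([Röt09, Mon12]). *Suppose we have an oracle for $p\colon V\to\mathbb Z_2$ of degree at most $e$, where $e\ge1$. For any $a_1,\dots,a_{e-1}\in V$, the linear form $v\mapsto D_{a_1}\cdots D_{a_{e-1}}D_vp$ can be found exactly with $2^{e-1}$ queries.*

*Proof.* This form is the linear part of the affine function $D_{a_1}\cdots D_{a_{e-1}}p$. A phase query to that function is a product of $2^{e-1}$ translated phase queries to $p$. Apply the Bernstein–Vazirani algorithm [BV97]. ∎

## 3 The lower bound

### 3.1 Zeroes in the spectrum limit every algorithm

**Theorem 3.** *For any $f$, a $t$-query quantum algorithm solves $\mathrm{BHSP}_f$ for uniformly random $s$ with probability at most $|B_t|/|W|$. Consequently $Q(f)\ge\Delta(f)/2$ and $Q_E(f)\ge\Delta(f)$.*

*Proof.* Each diagonal entry of the oracle equals either $1$ or
$$(-1)^{f(x+s)}=\sum_{w\in S}\hat F(w)(-1)^{w\cdot x}(-1)^{w\cdot s}.$$
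Defer all measurements. By induction on the number of queries, the final state is $|\psi_s\rangle=\sum_{w\in B_t}(-1)^{w\cdot s}|v_w\rangle$ for vectors $|v_w\rangle$ independent of $s$. Let $\Pi$ project onto their span. For any measurement $\{E_s\}_{s\in G/U}$,
$$\sum_{s\in G/U}\langle\psi_s|E_s|\psi_s\rangle\le\sum_{s\in G/U}\operatorname{tr}(E_s\Pi)\le|B_t|.$$
This proves the first claim. Success probability $1$ forces $B_t=W$. Success probability above $1/2$ forces $B_t$ to meet $w+B_t$ for every $w\in W$, and then $B_{2t}=W$. ∎

### 3.2 Polynomials with large diameter

The following family encodes Montanaro's polynomial learning problem [Mon12] as a hidden shift problem. For $1\le e\le k$, let
$$f_{k,e}(x,z):=\sum_{I\subseteq[k],\ 1\le|I|\le e}z_I\prod_{i\in I}x_i .$$
It has degree $e+1$ and $n=k+m$ variables, where $m:=\sum_{i=1}^e\binom ki$.

**Proposition 4.** *The function $f_{k,e}$ has $U=\{0\}$, $\hat F(0)\ne0$, and $\Delta(f_{k,e})\ge n^{1-1/e}/(2e)$. Moreover, $\Delta(f_{k,k})\ge n-\log_2n$.*

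*Proof.* Let $\mu(x)\in\mathbb Z_2^m$ be the vector of monomials $\prod_{i\in I}x_i$. The map $\mu$ is injective and $\mu(0)=0$. Summing over $z$ in the definition of $\hat F$ gives
$$S=\{(\alpha,\mu(x)):\alpha,x\in\mathbb Z_2^k\}.$$
Distinct monomials are linearly independent functions, so the vectors $\mu(x)$ span $\mathbb Z_2^m$. Hence $W=G$.

The second components of the elements of $B_t$ take at most $2^{kt}$ values, so $\Delta\ge m/k$. Since $m\ge(k/e)^e$ and $m\ge n/2$, we obtain $\Delta\ge m^{1-1/e}/e\ge n^{1-1/e}/(2e)$.

If $e=k$, the $m=2^k-1$ nonzero vectors $\mu(x)$ form a basis. Their sum needs all $m$ terms, so $\Delta\ge n-k\ge n-\log_2n$. ∎

## 4 A matching algorithm for bounded degree

Our main result is a converse to Theorem 3.

**Theorem 5.** *If $f$ has degree at most $d$, then*
$$\Delta(f)/2\ \le\ Q(f)\ \le\ Q_E(f)\ \le\ 2^{O(d^2)}\bigl(\Delta(f)+\log n\bigr).$$

An exponential dependence on $d$ is unavoidable. A delta function on $d\ge2$ variables has no zero Fourier coefficient, so $\Delta=1$, yet it requires $\Omega(2^{d/2})$ queries [BBBV97].

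The algorithm computes a parity $w\cdot s$ by writing $w=w_1+\dots+w_t$ with $w_i\in S$. For each $i$, we pass to smaller and smaller cosets on which $f$ has lower degree and still has nonzero correlation with $w_i$. Once $f$ is affine on the coset, a nonzero correlation must be a perfect one. This is why the sizes of the Fourier coefficients play no role.

### 4.1 Lowering the degree on many cosets

The next lemma lets us treat $t$ cosets together, by making queries on a somewhat longer list of cosets. Set $\nu:=2d+6$ and $q:=2^\nu$.

**Lemma 6.** *For every integer $t\ge\log_2(n+1)$ there are an integer $t'$ with $t\le t'\le q^2t$ and a map $\operatorname{Ext}\colon G^t\to G^{t'}$ with the following properties.*

1. *Each entry of $\operatorname{Ext}(\mathbf x)$ is a fixed $\mathbb Z_2$-linear combination of the entries $x_1,\dots,x_t$ of $\mathbf x$. Each $x_i$ is itself an entry of $\operatorname{Ext}(\mathbf x)$.*
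2. *Let $2\le j\le d$ and let $V\subseteq G$ be a subspace. Let $(T_x)_{x\in G}$ be symmetric $j$-linear forms on $V$ whose coefficients have degree at most $d$ in $x$. For every $\mathbf x\in G^t$ there is a set $\mathcal A$ of at most $\nu^{j-2}t'$ pairs $(y,b)$, with $y$ an entry of $\operatorname{Ext}(\mathbf x)$ and $b\in V^{j-2}$, such that $T_{x_1},\dots,T_{x_t}$ all vanish on*
$$K:=\{u\in V:\ T_y(b,u,v)=0\text{ for all }(y,b)\in\mathcal A\text{ and }v\in V\}.$$

The proof, given in Appendix A, combines the $t$ forms into a single form over the function field of a curve.

### 4.2 Computing one parity

**Proposition 7.** *Let $f$ have degree at most $d$. Let $w_1,\dots,w_t\in S$, where $t\ge\log_2(n+1)$. Then $(w_1+\dots+w_t)\cdot s$ can be computed exactly with $2^{O(d^2)}t$ queries.*

*Proof.* For $\mathbf x\in G^t$, define $\mathbf x^{(1)}:=\mathbf x$ and $\mathbf x^{(j)}:=\operatorname{Ext}(\mathbf x^{(j-1)})$, using the map of the appropriate length each time. The list $\mathbf x^{(j)}$ has length $t_j\le q^{2(j-1)}t$.

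For $j=d,d-1,\dots,1$, we construct a subspace $V_j$ and a list $\mathbf x$, both independent of $s$, such that

- **(a)** $f$ has degree at most $j$ on $y+V_j$ for every entry $y$ of $\mathbf x^{(j)}$;
- **(b)** $\sum_{z\in x_i+V_j}(-1)^{f(z)+w_i\cdot z}\ne0$ for every $i$.

At stage $j$, the algorithm knows $s$ modulo $V_j$. We begin with $V_d=G$ and any $\mathbf x$. Then (b) holds because $w_i\in S$.

*Choosing the next subspace.* Suppose stage $j\ge2$ has been reached. Fix a basis of $V_j$. For each $x\in G$, let $T_x$ be the multilinear form on $V_j$ that agrees with $D_{a_1}\cdots D_{a_j}f(x)$ whenever $a_1,\dots,a_j$ are basis vectors. It is symmetric, and its coefficients have degree at most $d$ in $x$. By (a), if $y$ is an entry of $\mathbf x^{(j)}$, then $T_y$ is the $j$-form of $f$ on $y+V_j$. Apply Lemma 6 to the list $\mathbf x^{(j-1)}$ to obtain $\mathcal A$ and $K$, and put $V_{j-1}:=K$.

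*Making the queries.* The algorithm knows some $s_0$ with $s':=s+s_0\in V_j$. Take $(y,b)\in\mathcal A$. One query to $f_s$ implements a query to
$$z\mapsto f_s(y+s_0+z)+f(y+z)=D_{s'}f(y+z),\qquad z\in V_j.$$
By (a), this function has degree at most $j-1$. Lemma 2 therefore yields $T_y(b,s',\cdot)$ with $2^{j-2}$ queries. Doing this for all pairs in $\mathcal A$ determines $s'$, and hence $s$, modulo $V_{j-1}$. The cost is at most $(2\nu)^{j-2}t_j$.

*Restoring (a) and (b).* Let $y$ be an entry of $\mathbf x^{(j-1)}$. It is also an entry of $\mathbf x^{(j)}$, so $T_y$ is the $j$-form of $f$ on $y+V_j$. This form vanishes on $V_{j-1}$. Thus $f$ has degree at most $j-1$ on *every* coset of $V_{j-1}$ inside $y+V_j$.

Split the sum in (b) over the cosets of $V_{j-1}$ in $x_i+V_j$. Some part is nonzero, and we move $x_i$ into the corresponding coset. This gives (b) at stage $j-1$. The entries of $\mathbf x^{(j-1)}$ are fixed linear combinations of the $x_i$, so each of them moves by an element of $V_j$. The preceding paragraph then gives (a) at stage $j-1$.

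*Finishing.* At stage 1, the function $f(z)+w_i\cdot z$ is affine on $x_i+V_1$. By (b), it is constant there. The algorithm knows $s_0$ with $s+s_0\in V_1$, so
$$f_s(x_i+s_0)=f(x_i)+w_i\cdot(s+s_0).$$
One classical query now gives $w_i\cdot s$. The total number of queries is at most
$$t+\sum_{j=2}^d(2\nu)^{j-2}q^{2(j-1)}t=2^{O(d^2)}t.\qquad∎$$

### 4.3 Recovering the shift

*Proof of Theorem 5.* The lower bound is Theorem 3. For the upper bound, write each $w\in W$ as a sum of at most $\Delta(f)$ elements of $S$. If necessary, append pairs of equal elements until there are at least $\log_2(n+1)$ terms. Proposition 7 gives an exact algorithm $A_w$ for $w\cdot s$ with $2^{O(d^2)}(\Delta(f)+\log n)$ queries.

Make each $A_w$ unitary, and add idle queries so that all of them have the same length. They can then share their oracle calls in the following procedure.

> 1. Prepare the uniform superposition over $w\in W$.
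> 2. Controlled on $w$, run $A_w$, apply the Pauli $Z$ gate to its output qubit, and run $A_w^{-1}$.
> 3. Measure in the basis $\bigl\{|W|^{-1/2}\sum_{w\in W}(-1)^{w\cdot u}|w\rangle : u\in G/U\bigr\}$.

This basis is orthonormal because $U=W^\perp$. After step 2 the workspace is clean, and the first register holds the basis vector with $u=s$. ∎

**Example.** If $f$ has bounded degree and fewer than half of its Fourier coefficients vanish, then $\Delta(f)\le2$. So $O(\log n)$ queries suffice, however small the nonzero coefficients are.

## 5 The hardest polynomials of each degree

We now show that the examples of Section 3.2 are the hardest possible, up to a factor depending on the degree.

**Theorem 8.** *Let $d\ge2$. Every $f$ of degree at most $d$ satisfies*
$$\Delta(f)\le Q_E(f)\le2^{d+2}\,n^{1-1/(d-1)}.$$
*For fixed $d$, the maximum of each of $\Delta(f)$, $Q(f)$, and $Q_E(f)$ over such $f$ is $\Theta(n^{1-1/(d-1)})$.*

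When $U=\{0\}$, a classical algorithm needs $\Omega(n)$ queries, since each query returns one bit. So every polynomial of bounded degree without undetectable shifts has a polynomial quantum speedup in query complexity.

The proof uses a lemma showing that some derivative always reveals many bits.

**Lemma 9.** *Let $\Phi\colon G^e\to\mathbb Z_2^h$ be a multilinear map whose values span $\mathbb Z_2^h$, where $h\ge1$. Some linear map obtained by fixing all but one argument of $\Phi$ has rank at least $h^{1/e}/4$.*

*Proof.* Let $r\ge1$ be the largest such rank. Choose independent random subspaces $Z_1,\dots,Z_e$, each spanned by $r+1$ independent uniform vectors of $G$.

Fix $a\in G^e$. The image of $\Phi(\cdot,a_2,\dots,a_e)$ has dimension at most $r$. By a union bound over its hyperplanes, $Z_1$ maps onto it with probability at least $1-2^r2^{-(r+1)}=1/2$. In that case we can replace $a_1$ by an element of $Z_1$ without changing $\Phi(a)$. Repeat with the other arguments in turn, noting that each $Z_i$ is independent of the earlier replacements. It follows that $\Phi(a)\in\Phi(Z_1\times\dots\times Z_e)$ with probability at least $2^{-e}$.

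Apply this to $h$ linearly independent values of $\Phi$. For some choice of the subspaces, at least $2^{-e}h$ of these values lie in $\Phi(Z_1\times\dots\times Z_e)$. By multilinearity, that set spans a space of dimension at most $(r+1)^e$. Hence $h\le(2r+2)^e\le(4r)^e$. ∎

*Proof of Theorem 8.* Let $H_e:=\{u:\deg D_uf\le e\}$. The identity
$$D_{u+v}f(x)=D_uf(x)+D_vf(x+u)$$
shows that $G=H_{d-1}\supseteq\dots\supseteq H_0\supseteq H_{-1}=U$ are subspaces. For $u\in H_e$, let $\Theta_u$ be the $e$-form of $D_uf$. By the same identity, $u\mapsto\Theta_u$ is linear on $H_e$. Its kernel is $H_{e-1}$.

Let $e\ge1$, and suppose we know $s_0$ with $s':=s+s_0\in H$ for a subspace $H_{e-1}\subsetneq H\subseteq H_e$. Put $h:=\dim H/H_{e-1}$. For $a\in G^e$, let $\Phi(a)$ be the linear form $u\mapsto\Theta_u(a)$ on $H/H_{e-1}$. These forms have no common nonzero root, so they span the dual space. By Lemma 9 and the symmetry of $\Phi$, there are $a_1,\dots,a_{e-1}$ for which $\Phi(a_1,\dots,a_{e-1},\cdot)$ has rank $r\ge h^{1/e}/4$.

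Apply Lemma 2 to $D_{s'}f(x)=f_s(x+s_0)+f(x)$. With $2^{e-1}$ queries, we learn the values at $s'$ of $r$ independent linear forms on $H/H_{e-1}$. Replace $H$ by their common kernel, update $s_0$, and repeat until $H=H_{e-1}$.

For $e\ge2$, concavity shows that each round decreases $h^{1-1/e}$ by at least $(1-1/e)\,rh^{-1/e}\ge1/8$. So there are at most $8n^{1-1/e}$ rounds. For $e=1$ we have $r=h$, and one round suffices. For $e=0$, the function $D_{s'}f$ is constant, and one classical query determines $s'$ modulo $U$. The total is at most
$$2+\sum_{e=2}^{d-1}2^{e+2}n^{1-1/e}\le2^{d+2}n^{1-1/(d-1)}.$$

Theorem 3 gives $\Delta(f)\le Q_E(f)$. The matching lower bounds follow from Theorem 3 and Proposition 4 with $e=d-1$. To cover every large $n$, take the largest $f_{k,d-1}$ with at most $n$ variables, which uses $\Omega(n)$ of them. Adding unused variables does not change $\Delta$. ∎

## 6 Conclusions

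Table 1 compares the bounds for polynomials of a fixed degree.

| Approach | Lower bound | Upper bound |
|---|---|---|
| Minimum influence [GRR11] | | $O(n)$ |
| Hamming weight [CKOR13] | $\Omega(1)$ | $O(\sqrt{2^n})$ |
| Learning theory [SG04, Kot14] | $\Omega(1)$ | $O(n)$ |
| This paper, each $f$ | $\Delta(f)/2$ | $O(\Delta(f)+\log n)$, exact |
| This paper, hardest $f$ | $\Omega(n^{1-1/(d-1)})$ | $O(n^{1-1/(d-1)})$, exact |

**Table 1.** Quantum query bounds for $\mathrm{BHSP}_f$ when $f$ has fixed degree $d\ge3$.

Several questions remain open.

1. Can the additive $\log n$ in Theorem 5 be removed? We know of no family of bounded degree with bounded $\Delta(f)$ and unbounded $Q(f)$.
2. The best possible factor in Theorem 5 lies between $2^{\Omega(d)}$ and $2^{O(d^2)}$. What is its true order?
3. For which polynomials can the query bound of Theorem 5 be achieved in polynomial time? Our algorithm needs short decompositions of vectors over the Fourier support, which may be hard to find.

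## A Proof of Lemma 6

### A.1 Strategy

Fixing all but two arguments of a symmetric form gives a bilinear form, which we call a *slice*. Over an infinite field, the form vanishes on the kernel of any slice of maximum rank (Section A.2). To use this, we extend $x\mapsto T_x$ to points over $\mathbb F_q$ while keeping its degree small (Section A.3). We then pass a curve through $x_1,\dots,x_t$ and take a slice of maximum rank over its function field. That slice is determined by its values at $2^{O(d)}t$ points, and each value is a combination of binary slices (Section A.4).

### A.2 Slices of maximum rank

The determinant computation below is the usual one for spaces of matrices of bounded rank [Fla62]. See [Zha26] for a closely related vanishing argument.

**Lemma 10.** *Let $T$ be a symmetric $j$-linear form, $j\ge2$, on a finite-dimensional space $Y$ over an infinite field. For $a\in Y^{j-2}$, let $M(a):=T(a,\cdot,\cdot)$. If $a$ maximizes the rank of $M(a)$, then $T$ vanishes on $N:=\ker M(a)$.*

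*Proof.* The case $j=2$ is immediate, so let $m:=j-2\ge1$. Let $r$ be the maximum rank, and let $c_1,\dots,c_r$ be a basis of a complement of $N$. Call $b\in Y^m$ *good* if $\ker M(b)=N$. For good $b$, the matrix $A$ of $M(b)$ on $c_1,\dots,c_r$ is invertible. Write $b[i\to v]$ for $b$ with its $i$th entry replaced by $v$.

Let $b$ be good, and take $u,u'\in N$ and $v\in Y$. For every scalar $\lambda$, the form
$$M(b[i\to b_i+\lambda v])=M(b)+\lambda M(b[i\to v])$$
has rank at most $r$. Its determinant on the rows $c_1,\dots,c_r,u$ and the columns $c_1,\dots,c_r,u'$ is therefore the zero polynomial in $\lambda$. Every entry of the last row and the last column is a multiple of $\lambda$, so the coefficient of $\lambda$ is $\det(A)\,T(b[i\to v],u,u')$. By symmetry of $T$,
$$T(b[i\to u],u',v)=T(b[i\to v],u,u')=0.$$
Since $u'\in N$ and $v\in Y$ were arbitrary, $N\subseteq\ker M(b[i\to b_i+\lambda u])$ for every $\lambda$. The determinant of this last form on $c_1,\dots,c_r$ is a polynomial in $\lambda$ that is nonzero at $0$. Hence $b[i\to b_i+\lambda u]$ is good for all but finitely many $\lambda$.

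Now take $u_1,\dots,u_j\in N$. Starting from $a$, apply this observation to each entry in turn. The polynomial
$$T(a_1+\lambda_1u_1,\dots,a_m+\lambda_mu_m,u_{j-1},u_j)$$
vanishes whenever $\lambda_1$ avoids a finite set, $\lambda_2$ avoids a finite set depending on $\lambda_1$, and so on. The field is infinite, so this polynomial is zero. Its coefficient of $\lambda_1\cdots\lambda_m$ is $T(u_1,\dots,u_j)$. ∎

### A.3 Extending a binary polynomial

We need an extension whose value at a point of $\mathbb F_q^n$ is a combination of few binary values. Let $\operatorname{Tr}(\beta):=\sum_{c=0}^{\nu-1}\beta^{2^c}$ be the trace from $\mathbb F_q$ to $\mathbb Z_2$, applied to vectors coordinatewise. Put $\kappa_0:=1$ and $\kappa_\beta:=\beta^{-2^d}$ for $\beta\ne0$. The main point is to control the Frobenius powers in a product of traces, an issue that also arises in [Ran13].

**Lemma 11.** *For every $p\colon G\to\mathbb Z_2$ of degree at most $d$, there is a formal polynomial $p^*\in\mathbb Z_2[X_1,\dots,X_n]$ of degree at most $2^d$ such that*
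$$p^*(\xi)=\sum_{\beta\in\mathbb F_q}\kappa_\beta\,p(\operatorname{Tr}(\beta\xi))\qquad\text{for all }\xi\in\mathbb F_q^n.\tag{1}$$
*Moreover, $p^*(x)=p(x)$ for all $x\in G$.*

*Proof.* In $\mathbb F_q$, the sum $\sum_{\beta\ne0}\beta^k$ is $1$ if $q-1$ divides $k$, and $0$ otherwise. By linearity we may assume that $p$ is a monomial. For $p=1$, take $p^*=1$. For $p=\prod_{i\in I}x_i$ with $1\le|I|\le d$, expanding the traces turns the right side of (1) into
$$\sum_{(c_i)}\ \prod_{i\in I}\xi_i^{2^{c_i}}.$$
Here the sum is over $(c_i)\in\{0,\dots,\nu-1\}^I$ with $\sum_i2^{c_i}\equiv2^d\pmod{q-1}$. We take this expression as $p^*$.

To bound its degree, fix such a tuple. Repeatedly merge two equal entries $c,c$ into one entry $c+1\bmod\nu$, which preserves the congruence. The process ends with a nonempty set of distinct entries. The corresponding sum of powers of two lies in $[1,q-1]$, so it equals $2^d$, and the set is $\{d\}$.

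There were $|I|-1<d$ merges, so each original entry reached $d$ after fewer than $d$ increments modulo $\nu$. Since $\nu>d$, no increment wrapped around. Thus $\sum_i2^{c_i}=2^d$ as integers, and $p^*$ has degree at most $2^d$.

Finally, for binary $x$ we have $p(\operatorname{Tr}(\beta x))=\operatorname{Tr}(\beta)\,p(x)$. Since $\sum_{\beta\ne0}\beta^{-2^d}\operatorname{Tr}(\beta)=1$, equation (1) gives $p^*(x)=p(x)$. ∎

### A.4 Passing a curve through the points

We use the Riemann–Roch theorem [Sti09] and the following result of Garcia and Stichtenoth. This formulation appears in [MZ24, Lemma 9].

**Fact** ([GS96]). For every prime power $\ell$ and every $i\ge1$, there is an algebraic function field over $\mathbb F_{\ell^2}$ with genus less than $\ell^i$ and at least $(\ell-1)\ell^i$ rational places.

*Proof of Lemma 6.* Put $\rho:=2^{d+1}$ and $\ell:=4\rho$, so that $q=\ell^2$. Let $g_0$ be the smallest of $\ell,\ell^2,\dots$ that is at least $t$. Then $g_0\le\ell t$. Choose a function field $\mathbb E$ over $\mathbb F_q$ with genus $g<g_0$ and at least $(\ell-1)g_0$ rational places. Set $J:=3\rho g_0+1$. We have $t\le J\le qt$ and $J+1\le(\ell-1)g_0$, so we can choose distinct rational places $P_\infty,P_1,\dots,P_J$.

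Let $L_k\subseteq\mathbb E$ be the space of functions that have no pole outside $P_\infty$ and have pole order at most $3kg_0$ there. These spaces increase with $k$ and satisfy $L_kL_{k'}\subseteq L_{k+k'}$. We need two further properties.

- **(i)** A function in $L_\rho$ that vanishes at $P_1,\dots,P_J$ is zero. Otherwise it would have more zeroes than poles.
- **(ii)** Evaluation at $P_1,\dots,P_t$ maps $L_1$ onto $\mathbb F_q^t$. Indeed, $3g_0-t>2g-2$, so by Riemann–Roch its kernel has codimension $t$. In particular, $|L_1|\ge q^t>n$.

*Defining* $\operatorname{Ext}$. By (ii), choose $\varphi_1,\dots,\varphi_t\in L_1$ with $\varphi_i(P_l)=\delta_{il}$ for $l\le t$. Given $\mathbf x$, put $X:=\sum_i\varphi_ix_i\in L_1^n$. Then $X(P_i)=x_i$ for $i\le t$. Let $\operatorname{Ext}(\mathbf x)$ be the list of the $t':=qJ\le q^2t$ vectors
$$y_{l,\beta}:=\operatorname{Tr}(\beta X(P_l))=\sum_{i=1}^t\operatorname{Tr}(\beta\varphi_i(P_l))\,x_i,\qquad l\in[J],\ \beta\in\mathbb F_q.$$
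The coefficients do not depend on $\mathbf x$. Also $y_{i,\beta}=x_i$ when $i\le t$ and $\operatorname{Tr}\beta=1$. This proves part 1.

*Combining the forms.* Identify $V$ with $\mathbb Z_2^k$, where $k\le n$, and extend binary forms multilinearly to larger fields. Apply the construction of Lemma 11 to each coefficient of $T_x$, and substitute $X$. This gives a $j$-linear form $\mathbf T$ on $\mathbb E^k$ with coefficients in $L_{2^d}$. It is symmetric, since equal coefficients have equal extensions. Evaluating its coefficients at a place gives
$$\mathbf T|_{P_l}=\sum_{\beta\in\mathbb F_q}\kappa_\beta T_{y_{l,\beta}}\quad(l\le J),\qquad\qquad\mathbf T|_{P_i}=T_{x_i}\quad(i\le t).\tag{2}$$

*Choosing the slices.* Let $a=(a_1,\dots,a_{j-2})\in(\mathbb E^k)^{j-2}$ maximize the rank of $\mathbf T(a,\cdot,\cdot)$. A minor witnessing this rank is a nonzero polynomial of degree at most $n$ in each coordinate of $a$. Since $|L_1|>n$, we may choose $a$ with all its coordinates in $L_1$.

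Fix a basis $\theta_1,\dots,\theta_\nu$ of $\mathbb F_q$ over $\mathbb Z_2$, and write $a_i(P_l)=\sum_c\theta_cb_{i,l,c}$ with $b_{i,l,c}\in V$. Let $\mathcal A$ consist of the pairs
$$\bigl(y_{l,\beta},\ (b_{1,l,c_1},\dots,b_{j-2,l,c_{j-2}})\bigr)$$
for all $l$, $\beta$, and $c_1,\dots,c_{j-2}$. There are at most $\nu^{j-2}t'$ of them.

*Verifying part 2.* Let $u\in K$ and $v\in V$. The function $\mathbf T(a,u,v)$ belongs to $L_{2^d+j-2}\subseteq L_\rho$. By (2) and multilinearity, its value at each $P_l$ is a linear combination of values $T_y(b,u,v)$ with $(y,b)\in\mathcal A$. All of these are zero, so $\mathbf T(a,u,v)=0$ by (i).

Since $V$ spans $\mathbb E^k$, it follows that $K\subseteq\ker\mathbf T(a,\cdot,\cdot)$. The field $\mathbb E$ is infinite, so Lemma 10 gives $\mathbf T(u_1,\dots,u_j)=0$ for all $u_1,\dots,u_j\in K$. Evaluating at $P_1,\dots,P_t$ and using (2), we conclude that every $T_{x_i}$ vanishes on $K$. ∎
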